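# EqWD under Gaussian Noise: A Sharp Long-Memory Floor on Standardized Ratio Deviations

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium-Driven Weight Decay (EqWD) multiplies a base decay coefficient by $1+\beta q_t$, where $q_t$ is a standardized deviation of the gradient-to-weight norm ratio. Its original analysis places the long-run mean of $q_t$ in $[0,1]$. We show that Gaussian gradient noise leaves only about a seventh of this interval. With slowly moving parameters, long averaging memories, and negligible stabilizers, the mean of $q_t$ is the mean absolute deviation of the gradient norm divided by its standard deviation. We prove that, for the Euclidean norm of every nonconstant Gaussian vector, this quotient lies between $2/\sqrt{\pi e}\approx0.6844$ and $0.8307$. The dimension, mean, and covariance are arbitrary. The lower constant is optimal, and SGD with EqWD approaches it on a two-dimensional quadratic. The upper constant is within $0.012$ of optimal. In this limit, the mean decay of every noisy tensor lies within 10% of one fixed coefficient, whatever the loss or gain. We also give finite-memory and finite-step error bounds.

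## 1 Introduction

An adaptive regularizer can help by choosing different strengths for different tensors and stages of training. EqWD (Anonymous, 2026) sets its coefficient to $\lambda_t=\lambda_0(1+\beta q_t)$, where $q_t$ compares the current gradient-to-weight ratio with its recent history. The main theorem of that paper bounds the long-run mean of $q_t$ by one, and an alternating input shows that this constant is optimal for arbitrary ratio sequences. The only lower bound given is zero.

The reported runs use very little of this range. Across two datasets and four training phases each, the mean modulation stays between $0.765$ and $0.808$. A normally distributed ratio would explain this, since a standard normal variable has mean absolute value $\sqrt{2/\pi}\approx0.798$. However, the norm of a Gaussian gradient can be far from normal when a few directions dominate the noise. The controller might therefore respond strongly to some other noise geometry. We ask how large that response can be.

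The question reduces to an extremal problem about Gaussian norms. We solve its lower side exactly and its upper side to within $0.012$. The lowest modulation arises from weak rank-one noise orthogonal to the mean gradient.

Our contributions are:

1. **A sharp inequality for Gaussian norms.** Every Gaussian vector $G$ satisfies
$$\mathbb E\big|\|G\|-\mathbb E\|G\|\big|\ge\frac2{\sqrt{\pi e}}\sqrt{\operatorname{Var}\|G\|},$$
and the constant is optimal. We also find the optimal reverse constant for convex functions of $G$ (Theorem 1).
2. **Two-sided control of mean decay.** Under Gaussian noise, we transfer these constants to EqWD with errors that depend on memory, stabilizers, and parameter speed (Proposition 2 and Theorem 2).
3. **A matching training example.** On a strongly convex quadratic, suitable hyperparameters bring the mean modulation arbitrarily close to the lower constant (Proposition 3).

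## 2 Background

Fix a tensor $w^l$ of the parameter vector $w$, and let $g_t$ be its stochastic gradient. All vector norms are Euclidean. With memories $a\in(0,1)$ and $b\in[0,1)$ and stabilizers $\sigma_{\min},\varepsilon>0$, EqWD computes

$$r_t=\frac{\|g_t\|}{\|w_t^l\|+\varepsilon},\qquad \mu_t=a\mu_{t-1}+(1-a)r_t,\qquad e_t=r_t-\mu_t,$$

$$v_t=bv_{t-1}+(1-b)e_t^2,\qquad D_t=\max(\sqrt{v_t},\sigma_{\min})+\varepsilon,\qquad q_t=\frac{|e_t|}{D_t}.\tag{1}$$

It starts from $\mu_0=r_0$ and $v_0=0$. The update is $w^l_{t+1}=(1-\gamma_t\lambda_t)w^l_t-\gamma_tu_t$, where $u_t$ comes from the base optimizer. Write $d=\sigma_{\min}+\varepsilon$. Since $v_t\ge(1-b)e_t^2$, we have $q_t\le(1-b)^{-1/2}$. Let $\lambda_{\max}$ be the resulting bound on $\lambda_t$.

For a nonconstant square-integrable variable $X$, *Geary's ratio* (Geary, 1935) is

$$\rho(X)=\frac{\mathbb E|X-\mathbb EX|}{\operatorname{sd}(X)}.$$

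It is unchanged by shifts and rescalings. Two-point laws realize every value in $(0,1]$, so any narrower range requires an assumption on the noise. Throughout, $Z$ is standard normal, with density $\varphi$, distribution function $\Phi$, and tail $\bar\Phi$. We write $x_\pm=\max(\pm x,0)$.

## 3 Related Work

**Adaptive weight decay.** Decoupled decay is due to Loshchilov & Hutter (2019), and Xie et al. (2023) schedule it using gradient norms. The closest result to ours is Theorem 1 of Anonymous (2026), which bounds accumulated modulation from above along arbitrary trajectories. Our passage from frozen to moving parameters follows the usual averaging method (Kushner & Yin, 2003).

**Moment comparison.** Latała & Oleszkiewicz (1999) compare uncentered moments of norms of centered Gaussian vectors. Our problem concerns the fluctuation of the norm, which can be much smaller than its mean. For log-concave variables, Melbourne et al. (2025) obtain sharp centered inequalities that give $\rho\ge1/\sqrt2$. Gaussian norms need not be log-concave, and our example falls below this value. Brazitikos et al. (2026) treat moments of order at least two for sums of exponentials. For Gaussian quadratic forms, the classical kurtosis bound of 15 and Hölder's inequality give $\rho\ge1/\sqrt{15}\approx0.258$. We know of no earlier sharp bound on Geary's ratio of a Gaussian Euclidean norm.

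**Quadratic forms.** Székely & Bakirov (2003) and Hallman (2024) obtain extremal tail bounds by transferring weight between summands. Bartczak et al. (2020) find that a single square minimizes entropy at fixed variance among nonnegative central forms. We use a weight transfer along a contour on which the inversion integrand's exponential factor is real. Tang (2024) used a related contour comparison for the density of exponential sums.

**Gaussian convexity.** Kwapień (1994) and Paouris & Valettas (2018) apply the inequality of Ehrhard (1983) to fluctuations of convex functions. We combine that idea with classical crossing arguments (Karlin & Novikoff, 1963; van Zwet, 1964).

## 4 EqWD under Gaussian Gradient Noise

Let $w_t$ be adapted to a filtration $(\mathcal F_t)$. We assume that

$$g_t=m(w_t)+B(w_t)Z_t,\tag{2}$$

where $m$ and $B$ are Lipschitz. The standard Gaussian vector $Z_t$ is independent of $\mathcal F_t$ and measurable with respect to $\mathcal F_{t+1}$. The covariance $BB^\top$ may have any rank and may vary with all the parameters.

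Freezing the parameters at $w$ makes the ratios independent and identically distributed. Let $\sigma(w)$ be their standard deviation and, when $\sigma(w)>0$, let $\rho(w)$ be their Geary ratio. Define $\bar q(w)=\mathbb Eq_t$ for the controller (1) run on these ratios from the infinite past.

Our bounds involve two constants:

$$\rho_-=\rho(Z^2)=\frac2{\sqrt{\pi e}},\qquad \rho_+=\max_{s\in\mathbb R}\rho\big((Z-s)_+\big).$$

Appendix A.7 shows that $0.8304<\rho_+<0.8307$.

## 5 Theoretical Analysis

We first bound Geary's ratio, then account for finite memory and moving parameters. Appendix A contains the full proofs. We begin with an auxiliary estimate for the squared norm.

**Proposition 1** (Squared norm). *If $G$ is a nonconstant Gaussian vector and $Q=\|G\|^2$, then*

$$\rho(Q)\ge\rho_-,\qquad \mathbb P(Q\le\mathbb EQ)\le\mathbb P(Z^2\le1)<0.683.$$

*Proof sketch.* Both quantities are integrals over the complex solutions of $K(z)=-u$, where $K$ is the cumulant function and $u>0$. We compare the solutions with those for $Z^2$ separately at each $u$.

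**Theorem 1** (Range of Geary's ratio). *Every nonconstant Gaussian vector $G$ in $\mathbb R^n$, with any mean and covariance, satisfies*

$$\rho_-<\rho(\|G\|)\le\rho_+.\tag{3}$$

*The lower constant is approached by $G=(1,\tau Z)$ as $\tau\downarrow0$. The upper bound holds for every convex $F:\mathbb R^n\to\mathbb R$ with $0<\operatorname{Var}F(G)<\infty$, and it is optimal in that class. For Euclidean norms, $\rho(|Z+1.3|)>0.819$.*

*Proof sketch.* By Ehrhard's inequality, the norm has the law of a convex function of one normal variable. If its Geary ratio were at most $\rho_-$, convexity would force a large third moment. Squaring such a variable strictly lowers the ratio below $\rho_-$, contradicting Proposition 1. For the upper bound, we project a step function onto the convex functions and obtain a hinge.

Convexity alone gives no positive lower bound, because $\rho((Z-s)_+)\to0$ as $s\to\infty$. The Euclidean structure is therefore used in an essential way.

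To state the effect of finite memory, put

$$\delta_a=\sqrt{\frac{1-a}{1+a}},\qquad \delta_b=\sqrt{\frac{1-b}{1+b}},\qquad \omega=\frac2{1+a},\qquad \xi(w)=\frac d{a\,\sigma(w)}.$$

**Proposition 2** (Finite memory). *Under (2), at every $w$ with $\sigma(w)>0$,*

$$|\bar q(w)-\rho(w)|\le\Delta(w):=2\delta_a+4\delta_b+\xi(w),\tag{4}$$

$$\bar q(w)\ge\frac{\rho_-}{\sqrt{b\omega+6(1-b)\omega^{3/2}+6\omega^2\delta_a\delta_b}+\xi(w)}.\tag{5}$$

*Proof sketch.* Gaussian norms have kurtosis at most $16.5$. This controls the fluctuations of both moving averages uniformly in the dimension, mean, and covariance.

**Theorem 2** (Mean modulation during training). *Assume (2) and $\sup_t\mathbb E\|w_t\|^4\le W$. Let $t_0\ge J\ge1$ and $T\ge1$ be integers, and suppose that $\mathbb E\|w_{t+1}-w_t\|^2\le\delta^2$ for $t_0-J\le t<t_0+T$. Then*

$$\mathbb E\left|\frac1T\sum_{t=t_0}^{t_0+T-1}\big(q_t-\bar q(w_t)\big)\right|\le C\left(J\delta+\theta^J+\sqrt{J/T}\right).\tag{6}$$

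*Here $\theta\in(0,1)$ depends only on $a,b$, and $C$ depends only on $m,B,W,a,b,\sigma_{\min},\varepsilon$. If also $\Delta(w_t)\le\Delta$ throughout the window, the expected distance from the window average of $\lambda_t$ to*

$$\Big[\lambda_0\big(1+\beta(\rho_--\Delta)\big),\ \lambda_0\big(1+\beta(\rho_++\Delta)\big)\Big]\tag{7}$$

*is at most $\lambda_0\beta$ times the right side of (6).*

*Proof sketch.* The controller forgets its inputs geometrically. Freezing the parameters for $J$ steps leaves a bounded error that is uncorrelated at lags greater than $J$.

The base optimizer enters only through $W$ and $\delta$. As $\Delta\to0$, the interval (7) lies within 10% of $\lambda_0(1+0.757\beta)$ for every gain. For $\beta=1$, it lies within 4.2%.

**Proposition 3** (The floor is approached in training). *Treat $w\in\mathbb R^2$ as one tensor, with loss $f(w)=\frac12\|w-(1,0)\|^2$, gradient $g_t=\nabla f(w_t)+(0,\tau Z_t)$, and $w_0=0$. For all $\lambda_0,\beta,\eta>0$, there are $\tau,a,b,\sigma_{\min},\varepsilon$ and a constant learning rate for which plain SGD with EqWD satisfies*

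$$\limsup_{T\to\infty}\mathbb E\left|\frac1T\sum_{t=1}^Tq_t-\rho_-\right|\le\eta.$$

*Proof sketch.* Decay keeps the first gradient coordinate away from zero. The noise is asymptotically orthogonal to the mean gradient, which is the extremal configuration in Theorem 1.

## 6 Comparison with Reported Runs

We ran no experiments. Table 1 compares our limiting interval with Table 14 of Anonymous (2026).

Table 1: Mean coefficient multiplier $\lambda_t/\lambda_0$.

| Benchmark | $\beta$ | Original range | Interval (7), $\Delta=0$ | Reported phase means |
|---|---|---|---|---|
| CIFAR-100 | 5 | $[1,6]$ | $[4.42,5.16]$ | 4.955, 4.938, 5.038, 4.824 |
| ImageNet-1K | 1 | $[1,2]$ | $[1.684,1.831]$ | 1.783, 1.778, 1.798, 1.769 |

All eight means lie in the limiting interval. This is only a consistency check, since we have not verified Gaussianity for these runs and (4) is too coarse at their memory lengths.

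The lower bound (5) remains informative there. For negligible $\xi$, it gives $\bar q>0.62$ at the ImageNet setting $(a,b)=(0.9,0.99)$ and $\bar q>0.46$ at the CIFAR setting $(0.99,0.8)$.

## 7 Discussion

In our model, a slowly trained tensor cannot return to its base decay while the fluctuations of its ratio dominate the stabilizers. With long memories, it also cannot approach the worst-case mean $\lambda_0(1+\beta)$. A large change in mean strength must therefore come from short memory, an active floor, rapid parameter motion, or non-Gaussian input such as clipped gradients.

These results concern the mean coefficient and do not compare test accuracy. The constant in (6) grows as the stabilizers shrink, so the step size must be small relative to them. We also leave the exact supremum of $\rho(\|G\|)$ undetermined within $(0.819,0.8307)$.

## 8 Conclusion

Geary's ratio of a Gaussian Euclidean norm has infimum $2/\sqrt{\pi e}$ and is always below $0.8307$. Under Gaussian noise, these constants bound the mean modulation of EqWD in the limit of slow parameters, long memory, and negligible stabilizers. A two-dimensional training problem shows that the lower constant cannot be raised.

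## A Proofs

We call a variable *standardized* if it has mean zero and variance one. We use one consequence of Ehrhard's inequality: for convex $F$ and Gaussian $G$, the function $x\mapsto\Phi^{-1}(\mathbb P(F(G)\le x))$ is concave (Bogachev, 1998, Theorem 4.4.1). Taking its generalized inverse shows that $F(G)$ has the law of $h(Z)$ for a convex nondecreasing $h$. If $F(G)$ has no atoms, $h$ is strictly increasing.

### A.1 The squared norm

*Proof of Proposition 1.* After a rotation, $Q$ is a constant plus $\sum_i(m_i+\sigma_iZ_i)^2$ with all $\sigma_i>0$. Rescale so that $Y=Q-\mathbb EQ$ has variance one. Put $s_i=2\sigma_i^2$ and $S=\max_is_i$. The cumulant function of $Y$ is

$$K(z)=\sum_i\left[-\tfrac12\log(1-s_iz)+\frac{m_i^2z}{1-s_iz}\right]-Ez=z^2\int\frac{\nu(ds)}{1-sz},\tag{8}$$

where

$$E=\sum_i(\sigma_i^2+m_i^2),\qquad \nu=\sum_i\big(\nu_{s_i}+m_i^2s_i\,\delta_{s_i}\big),\qquad \nu_A(ds)=\tfrac s2\mathbf 1_{[0,A]}(s)\,ds,$$

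and $\delta_{s}$ is a unit point mass. The function $K$ extends analytically to the upper half-plane. The total mass is $|\nu|=1/2$, and $\nu\ge\nu_S$. The standardized version of $Z^2$ corresponds to $\nu=\nu_{\sqrt2}$. For large $|z|$, (8) gives

$$|e^{K(z)}|\le C|z|^{-1/2}e^{-E\operatorname{Re}z}.\tag{9}$$

**Step 1: a contour on which $K$ is real.** For $z=x+iy$ with $y>0$,

$$\frac{\operatorname{Im}K(z)}y=\int\left(\frac1{|1-sz|^2}-1\right)\frac{\nu(ds)}s.$$

The right side has negative derivative in $y$ and tends to $-E$ as $y\to\infty$. It is negative for $x\le0$. For $x>0$, its limit as $y\downarrow0$ is positive. Indeed, the limiting integrand is positive when $x<1/S$, and the integral diverges when $x\ge1/S$ because $\nu\ge\nu_S$.

Thus $K$ is real exactly on a smooth graph $y=y(x)$, $x>0$, in the upper half-plane. Negativity at $x=0$ implies $y(x)\to0$ as $x\downarrow0$. On the graph, $\operatorname{Re}K'=\partial_y\operatorname{Im}K<0$, so

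$$\frac d{dx}K(x+iy(x))=(1+y'(x)^2)\operatorname{Re}K'<0.$$

By (9), $K$ decreases from $0$ to $-\infty$ along the graph. Hence, for each $u>0$, the equation $K(z)=-u$ has exactly one solution $z(u)$ in the upper half-plane, and $\operatorname{Re}z(u)>0$.

For $0<c<1/S$, Laplace inversion expresses $\mathbb P(Y>0)$ and $\mathbb EY_+$ as

$$\frac1\pi\operatorname{Im}\int_c^{c+i\infty}e^{K(z)}F'(z)\,dz,$$

with $F(z)=\log z$ and $F(z)=-1/z$, respectively. By (9), these integrals converge absolutely and the contributions of large arcs vanish. We may therefore integrate from $c$ to $c+iy(c)$ and then along the graph.

Integrate by parts. The boundary term at $c$ is real, and the one at infinity vanishes. The remaining integrand $-FK'e^K$ is bounded near zero because $K'(z)=O(|z|)$, so the vertical segment contributes $o(1)$ as $c\downarrow0$. On the graph, $K'dz=-du$. We obtain

$$\mathbb P(Y>0)=\frac1\pi\int_0^\infty e^{-u}\arg z(u)\,du,\qquad \mathbb EY_+=\frac1\pi\int_0^\infty e^{-u}\operatorname{Im}\frac{-1}{z(u)}\,du.\tag{10}$$

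It suffices to show that $\nu_{\sqrt2}$ minimizes both integrands for every $u$.

**Step 2: reduction to one square and a normal term.** Fix $u$, and write $z=z(u)$ and $P(s)=|1-sz|^2$. The integral $\int s\,d\nu_A/P$ is continuous, increasing, and unbounded in $A$. Since $\nu\ge\nu_S$, there is $A_1\ge S$ such that the signed measure $\chi=\nu_{A_1}-\nu$ satisfies

$$\int\frac{s\,d\chi}P=0.$$

The measure $\chi$ is nonpositive on $[0,S]$ and nonnegative beyond $S$. Integrating $1/P$ and $s/P$ against the nonnegative measure $(s-S)\chi$ gives

$$n_1:=-\int\frac{d\chi}P\ge0,\qquad\int\frac{s^2\,d\chi}P\ge0.$$

Set $\nu'=\nu_{A_1}+n_1\delta_0$. Since $(1-sz)^{-1}=(1-s\bar z)/P(s)$, replacing $\nu$ by $\nu'$ leaves the right side of (8) unchanged at this $z$. Moreover,

$$|\nu'|-|\nu|=\int\frac{P-1}P\,d\chi=|z|^2\int\frac{s^2\,d\chi}P\ge0.$$

Put $L=\sqrt{2|\nu'|}\ge1$, $A_0=A_1/L\le\sqrt2$, and $z_0=Lz$. Then $K_{A_0}(z_0)=-u$, where

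$$K_A(z)=-\tfrac12\log(1-Az)-\tfrac12Az+nz^2,\qquad n=n(A)=\tfrac12-\tfrac14A^2.$$

Passing from $z$ to $z_0$ preserves the argument and does not increase $\operatorname{Im}(-1/z)$.

**Step 3: removal of the normal term.** Direct differentiation gives

$$\partial_zK_A=\frac{z(1-2nAz)}{1-Az},\qquad\partial_AK_A=\frac{A^2z^3}{2(1-Az)}.$$

Starting from $(A_0,z_0)$, follow the root of $K_A(z)=-u$ as $A$ increases. It satisfies

$$\frac d{dA}\frac1z=\frac{A^2}{2(1-2nAz)},\qquad\frac d{dA}\log z=-\frac{A^2z}{2(1-2nAz)}.\tag{11}$$

Taking imaginary parts shows that $\operatorname{Im}(-1/z)$ and $\arg z$ are nonincreasing while $z$ is in the upper half-plane.

We check that the root continues to $A=\sqrt2$. The logarithmic term of $K_A$ has positive imaginary part, so $\operatorname{Im}K_A=0$ forces $2n\operatorname{Re}z<A/2$. Therefore

$$\operatorname{Re}(1-2nAz)>1-A^2/2=2n\ge0.$$

By (11), $\operatorname{Re}(1/z)$ increases from its positive initial value, so $|z|\le C$. It follows that $|1-2nAz|\ge\max(2n,1-2\sqrt2Cn)$ is bounded away from zero. Equation (11) now bounds the derivative of $\log|z|$ and gives $(\arg z)'\ge-C'\arg z$. The root thus stays in a compact subset of the upper half-plane, away from any singularity of (11).

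By the uniqueness in Step 1, it ends at the solution for $\nu_{\sqrt2}$. Both comparisons in (10) follow. Finally, $\mathbb E|Z^2-1|=4\varphi(1)$ and $\operatorname{Var}Z^2=2$ give $\rho(Z^2)=2/\sqrt{\pi e}$. □

### A.2 Crossing estimates

**Lemma 1.** *The following hold whenever the integrals exist.*

*(a) Suppose that $H$ is nonpositive on a subinterval of its domain interval, nonnegative elsewhere, and $\int H=\int xH=0$. Then $\int fH\ge0$ for convex $f$.*

*(b) Suppose that $U$ and $V=\psi(U)$ are standardized, where $\psi$ is continuous, convex, and nondecreasing on an interval. If $f'$ is convex, then $\mathbb Ef(U)\le\mathbb Ef(V)$.*

*Proof.* (a) Unless $H$ vanishes almost everywhere, the two moment conditions force two sign changes. Subtract from $f$ the affine function that agrees with it at those points. The product with $H$ is then nonnegative.

(b) Assume $V\ne U$. The convex function $\psi(u)-u$ changes sign because the means agree. If it did so only at $u_0$, the nonzero variable $(V-U)(V+U-2u_0)$ would have constant sign and mean zero. So it changes sign at two fixed points $u_1<u_2$ of $\psi$.

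Subtract a quadratic from $f$ so that $f'(u_1)=f'(u_2)=0$. This preserves $\mathbb Ef(V)-\mathbb Ef(U)$. Between the fixed points, $\psi(u)\le u$ and $f'\le0$. Outside them, both inequalities are reversed. By monotonicity, $\psi$ moves no point across a fixed point. Hence $f(V)\ge f(U)$. □

**Lemma 2.** *Let $X=h(Z)$ be standardized, with $h$ convex and strictly increasing. Put $M=\mathbb EX_+=\mathbb EX_-$. Then*

$$\mathbb EX_-^2\le\pi M^2,\qquad\mathbb EX_-^3\le4\pi M^3.$$

*If $\pi M^2\le\mathbb EX_+^2$, then also $M\,\mathbb EX_+^3\ge\frac4\pi(\mathbb EX_+^2)^2$.*

*Proof.* Set $\ell=\sqrt{2\pi}M$, so that $X_-$ and $\ell Z_-$ have equal means. Jensen's inequality gives $h(0)\le0$. By convexity, $\{z\le0:h(z)\le\ell z\}$ is an interval with right endpoint zero. Call its left endpoint $z_1$. Then $X_-\ge\ell Z_-$ on $\{Z\ge z_1\}$, and the reverse inequality holds elsewhere.

If $z_1=-\infty$, the two variables agree almost surely. Otherwise, since $X_-$ is nonincreasing in $Z$, every differentiable convex $f$ satisfies

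$$f(X_-)-f(\ell Z_-)\le f'(X_-)(X_--\ell Z_-)\le f'(h(z_1)_-)(X_--\ell Z_-).$$

Taking expectations with $f(x)=x^2$ and $f(x)=x^3$ on $[0,\infty)$ proves the first two bounds.

For $0<A\le1$, define $\psi_A(x)=\bar\Phi^{-1}(A\bar\Phi(x))\ge x$ on $[0,\infty)$. We claim that $\psi_A$ is convex. With the Mills ratio $R=\bar\Phi/\varphi$,

$$\psi_A'=\frac{A\varphi(x)}{\varphi(\psi_A)}=\frac{R(\psi_A)}{R(x)},\qquad(\log\psi_A')'=\frac{\psi_AR(\psi_A)-xR(x)}{R(x)}.$$

The last expression is nonnegative because $xR(x)=\int_0^\infty e^{-v-v^2/(2x^2)}dv$ increases for $x>0$.

Choose $A=\pi M^2/\mathbb EX_+^2$ and $k=A\varphi(0)/M$. On $[0,\infty)$, let

$$H(x)=\mathbb P(X>x)-A\bar\Phi(kx)=\bar\Phi(h^{-1}(x))-\bar\Phi(\psi_A(kx)).$$

These choices give $\int H=\int xH=0$. The function $h^{-1}(x)-\psi_A(kx)$ is concave, so $\{H\le0\}$ is an interval. Lemma 1(a) with $f(x)=3x^2$ yields

$$\mathbb EX_+^3\ge\frac{2A\varphi(0)}{k^3}=\frac4\pi\frac{(\mathbb EX_+^2)^2}M.\qquad\square$$

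### A.3 The Gaussian norm

*Proof of Theorem 1.* **Lower bound.** Let $X$ be the standardized norm, and put $c=\operatorname{sd}(\|G\|)/(2\mathbb E\|G\|)>0$. Then

$$Y=X+c(X^2-1)\tag{12}$$

is a positive multiple of $\|G\|^2-\mathbb E\|G\|^2$. Since $\mathbb E\|G\|^2\ge(\mathbb E\|G\|)^2$, we have $\{X\le0\}\subseteq\{Y\le0\}$.

Write $\kappa=\rho_-/2=(\pi e)^{-1/2}$, $M=\mathbb EX_+$, and $p=\mathbb EX_-^2$. The first part of Proposition 1 and Cauchy–Schwarz give

$$\mathbb EY_+\ge\kappa\operatorname{sd}(Y)\ge\kappa\,\mathbb E[XY]=\kappa(1+c\,\mathbb EX^3).$$

The second part gives

$$\mathbb EY_+=\mathbb E[X;Y>0]+c\,\mathbb E[1-X^2;Y\le0]\le M+c(0.683-p).$$

Therefore

$$M-\kappa\ge c\,\big(p+\kappa\,\mathbb EX^3-0.683\big).\tag{13}$$

Suppose that $M\le\kappa$. The norm has no atoms, so Lemma 2 applies and gives $p\le\pi M^2\le1/e$. In particular, $\pi M^2\le1-p=\mathbb EX_+^2$, so the last bound of that lemma is also available. Thus

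$$\kappa\,\mathbb EX^3\ge\frac4\pi(1-p)^2-4\pi\kappa^4=\frac4\pi\big((1-p)^2-e^{-2}\big).$$

The function $p+\frac4\pi(1-p)^2$ decreases on $[0,1/e]$. Consequently,

$$p+\kappa\,\mathbb EX^3\ge\frac1e+\frac4\pi\left(1-\frac2e\right)>0.704.$$

Equation (13) then gives $M>\kappa$, a contradiction. Hence $\rho(\|G\|)=2M>\rho_-$.

For sharpness, $2\tau^{-2}(\sqrt{1+\tau^2Z^2}-1)$ lies in $[0,Z^2]$ and converges to $Z^2$ as $\tau\downarrow0$. It converges in $L^2$, so its Geary ratio tends to $\rho_-$.

**Upper bound.** Represent the standardized convex function as $X=h(Z)$, and choose $t$ with $h(t)=0$. Then $\rho(X)=2\mathbb E[X;Z>t]$. There is $s<t$ such that

$$\frac{\mathbb E[Z(Z-s)_+]}{\mathbb E(Z-s)_+}=\mathbb E[Z\mid Z>t].$$

Indeed, the left side equals $\bar\Phi(s)/\mathbb E(Z-s)_+$ and tends to zero as $s\to-\infty$. At $s=t$, it exceeds the positive right side by Cauchy–Schwarz.

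Let $V=k(Z-s)_+$, with $k$ chosen so that $\mathbb EV=\bar\Phi(t)$. The function

$$H(z)=\big(k(z-s)_+-\mathbf 1_{z>t}\big)\varphi(z)$$

satisfies the hypotheses of Lemma 1(a). Hence

$$\mathbb E[X;Z>t]\le\mathbb E[XV]\le\operatorname{sd}(V).$$

Since $H$ vanishes below $s$, we also have $\int(z-s)_+H=\int(z-s)H=0$. This says that $\mathbb EV^2=\mathbb E[V;Z>t]$, and so

$$\operatorname{Var}V=\mathbb E[V-\mathbb EV;Z>t]\le\mathbb E(V-\mathbb EV)_+\le\tfrac12\rho_+\operatorname{sd}(V).$$

Thus $\rho(X)\le2\operatorname{sd}(V)\le\rho_+$. Hinges are convex, so the constant is optimal in that class. Appendix A.7 evaluates the Euclidean example. □

### A.4 Finite memory

**Lemma 3.** *A standardized Gaussian norm $X$ satisfies $\mathbb EX^4\le16.5$.*

*Proof.* Let $\widehat Y$ be the standardized squared norm. The $i$th summand of $\nu$ in (8) has second moment

$$s_i^4/8+m_i^2s_i^3\le2(s_i^2/4+m_i^2s_i)^2,$$

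which is at most twice its squared mass. Hence $\mathbb E\widehat Y^4=3+24\int s^2d\nu\le3+48|\nu|^2=15$.

By (12), $\widehat Y$ is a convex increasing function of $X$ on its range. Lemma 1(b) with $f(x)=x_+^4$ gives $\mathbb EX_+^4\le15$. Applying the same lemma to $Z$ and $h(Z)$ with $f(x)=-x_-^4$ gives $\mathbb EX_-^4\le3/2$. □

*Proof of Proposition 2.* Let $X_t$ be the standardized frozen ratios, and define

$$N_t=(1-a)\sum_{j\ge0}a^jX_{t-1-j},\qquad U_t=X_t-N_t=\frac{e_t}{a\sigma},\qquad V_t=\frac{v_t}{a^2\sigma^2},\qquad\widetilde D_t=\frac{D_t}{a\sigma}.$$

Then $\mathbb EN_t^2=\delta_a^2$ and $\mathbb EU_t^2=\mathbb EV_t=\omega$. Also $q_t=|U_t|/\widetilde D_t$, with $\sqrt{V_t}\le\widetilde D_t\le\sqrt{V_t}+\xi$.

We first note the stationary form of the bound in Anonymous (2026). Since

$$q_t^2\le\frac{e_t^2+\varepsilon^2}{v_t+\varepsilon^2}=\frac1{1-b}\left(1-b\,\frac{v_{t-1}+\varepsilon^2}{v_t+\varepsilon^2}\right)$$

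and the logarithm of the last fraction has mean zero, Jensen's inequality gives $\mathbb Eq_t^2\le1$.

Let $S_t=(1-b)\sum_{j\ge0}b^jX_{t-j}^2$. The triangle inequality in weighted $\ell^2$ gives $\|\sqrt{V_t}-\sqrt{S_t}\|_{L^2}\le\delta_a$. Lemma 3 gives $\|\sqrt{S_t}-1\|_{L^2}\le\|S_t-1\|_{L^2}\le4\delta_b$. By Cauchy–Schwarz,

$$\mathbb E\big|q_t-|U_t|\big|=\mathbb E\big[q_t|1-\widetilde D_t|\big]\le\delta_a+4\delta_b+\xi.$$

Finally, $\rho\le\mathbb E|U_t|\le\rho+\delta_a$, where the lower bound follows by conditioning on $X_t$. This proves (4).

For (5), $U_t$ is a linear combination of independent copies of $X$, so its kurtosis is at most $16.5$. Hence $\mathbb E|U_t|^3\le\sqrt{16.5}\,\omega^{3/2}$.

The filter from $(X_t)$ to $(U_t)$ has $\ell^2$ operator norm $\max_{|z|=1}|1-z|/|1-az|=\omega$. Thus $V_{t-1}$ is a quadratic form in the $X_j$ whose symmetric matrix $(A_{ij})$ has Frobenius norm at most $\omega^2\delta_b$. It follows that

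$$\operatorname{Var}V_{t-1}=(\mathbb EX^4-1)\sum_iA_{ii}^2+2\sum_{i\ne j}A_{ij}^2\le16\,\omega^4\delta_b^2.$$

The conditional mean of $|U_t|$ given the past is a 1-Lipschitz function of $N_t$, so its standard deviation is at most $\delta_a$. Using $V_t=bV_{t-1}+(1-b)U_t^2$ and $\mathbb E|U_t|\ge\rho_-$, we get

$$\frac{\mathbb E[|U_t|V_t]}{\mathbb E|U_t|}\le b\omega+\frac{\sqrt{16.5}\,(1-b)\omega^{3/2}+4\omega^2\delta_a\delta_b}{\rho_-}.$$

Both $\sqrt{16.5}/\rho_-$ and $4/\rho_-$ are below 6. Now apply Jensen's inequality to the convex decreasing function $v\mapsto(\sqrt v+\xi)^{-1}$, under the probability measure with density $|U_t|/\mathbb E|U_t|$. This gives (5). □

### A.5 Moving parameters

*Proof of Theorem 2.* Consider two ratio histories, and mark the quantities of the second with primes. From (1),

$$|q_t-q_t'|\le\frac{|e_t-e_t'|+(1-b)^{-1/2}|D_t-D_t'|}d,\qquad|D_t-D_t'|\le\sum_{j\ge0}b^{j/2}|e_{t-j}-e_{t-j}'|.$$

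The residual is a linear filter of the ratios with coefficients $O(a^j)$. For any fixed $\theta\in(\max(a,\sqrt b),1)$, we therefore have

$$|q_t-q_t'|\le C\sum_{j\ge0}\theta^j|r_{t-j}-r_{t-j}'|.\tag{14}$$

The initialization of EqWD corresponds to setting $r_t=r_0$ for $t<0$.

The function $R(w,z)=\|m(w)+B(w)z\|/(\|w^l\|+\varepsilon)$ satisfies

$$R(w,z)\le C(1+\|w\|)(1+\|z\|),$$

$$|R(w,z)-R(w',z)|\le C(1+\|w\|)(1+\|z\|)\|w-w'\|.$$

By (14), the second estimate gives

$$|\bar q(w)-\bar q(w')|\le C(1+\|w\|)\|w-w'\|.\tag{15}$$

Let $\widetilde q_t$ be the output for the history whose entry at lag $j$ is $R(w_{t-J},Z_{t-j})$ for $0\le j\le J$ and zero for $j>J$. Put $p_t=\mathbb E[\widetilde q_t\mid\mathcal F_{t-J}]$. The vectors $Z_{t-J},\dots,Z_t$ are independent of $\mathcal F_{t-J}$. Hölder's inequality, the moment assumptions, (14), and (15) give

$$\mathbb E|q_t-\widetilde q_t|\le C(J\delta+\theta^J),$$

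$$\mathbb E|p_t-\bar q(w_{t-J})|\le C\theta^J,\qquad\mathbb E|\bar q(w_{t-J})-\bar q(w_t)|\le CJ\delta.$$

The variable $\widetilde q_t-p_t$ is bounded, is $\mathcal F_{t+1}$-measurable, and has conditional mean zero given $\mathcal F_{t-J}$. These variables are therefore uncorrelated at lags greater than $J$, and their window average has second moment at most $CJ/T$. Adding the errors proves (6).

Theorem 1 and (4) place each $\bar q(w_t)$ in $[\rho_--\Delta,\rho_++\Delta]$, which proves (7). □

### A.6 The training example

*Proof of Proposition 3.* Let $I=[0,(1+\lambda_0)^{-1}]$. At a point $(x,0)$ with $x\in I$, the gradient norm is $\sqrt{(1-x)^2+\tau^2Z^2}$, and $1-x$ is bounded away from zero. By Theorem 1, a small $\tau$ makes $|\rho((x,0))-\rho_-|\le\eta/3$ throughout $I$.

For this $\tau$, the value $\sigma((x,0))$ has a positive lower bound over $x\in I$ and $\varepsilon\le1$. Choose $a,b$ close to one and $d$ small enough that $\Delta((x,0))\le\eta/3$ on $I$. Then

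$$|\bar q((x,0))-\rho_-|\le2\eta/3\qquad(x\in I).\tag{16}$$

Write $w_t=(x_t,y_t)$, and take a learning rate with $\gamma(1+\lambda_{\max})\le1$. The recursion $x_{t+1}=(1-\gamma-\gamma\lambda_t)x_t+\gamma$ preserves $I$.

To control $y_t$, define $\zeta_0=0$ and $\zeta_{t+1}=(1-\gamma)\zeta_t-\gamma\tau Z_t$. This process is centered Gaussian with variance at most $\gamma\tau^2$. Subtracting its recursion from that of $y_t$ gives

$$|y_{t+1}-\zeta_{t+1}|\le(1-\gamma)|y_t-\zeta_t|+\gamma\lambda_{\max}|\zeta_t|.$$

Hence $\sup_t\|y_t\|_{L^4}=O(\sqrt\gamma)$. Theorem 2 applies with $\delta=O(\gamma)$ and with $W$ independent of $\gamma$.

Take $t_0=J=\lceil\gamma^{-1/2}\rceil$ and let $T\to\infty$. The first $J$ terms are bounded and do not affect the limit. By (6), (15), and (16), the upper limit in the proposition is at most $2\eta/3+C(\sqrt\gamma+\theta^J)$. This is below $\eta$ for small $\gamma$. □

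### A.7 Numerical values

Let $L(s)=\mathbb E(Z-s)_+=\varphi(s)-s\bar\Phi(s)$. For the hinge $(Z-s)_+$, write $\mu=L(s)$ for its mean, $t=s+\mu$, and $V=\bar\Phi(s)-\mu t$ for its variance. Its Geary ratio is $\varrho(s)=2L(t)/\sqrt V$. Since $t'=\Phi(s)$ and $V'=-2\mu\Phi(s)$,

$$(\log\varrho)'(s)=\Phi(s)\left[\frac\mu V-\frac1{\mathcal E(t)}\right],\qquad\mathcal E=\frac L{\bar\Phi}.\tag{17}$$

The mean excess $\mathcal E$ is decreasing because the normal law is log-concave.

**The case $s\ge0$.** Given $Z>s$, the excess $Z-s$ has the law of $\psi_A(|Z|)-s$, with $A=2\bar\Phi(s)$ and $\psi_A$ as in Lemma 2. This convex function of $|Z|$ vanishes at zero, so it crosses the multiple of $|Z|$ with the same mean at most once, from below. Its second moment is therefore at least $\pi/2$ times its squared mean. Thus

$$V/\mu\ge\mathcal E(s)\big(\pi/2-\bar\Phi(s)\big)>\mathcal E(t),$$

and (17) is negative.

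**The case $s\le0$.** The derivative of $\mu/V$ has the sign of $H=2\mu^2\Phi-V\bar\Phi$. We have $H(0)=3/(4\pi)-1/4<0$ and

$$H'=(2\mu^2+V)\varphi-2\mu\Phi\bar\Phi\ge2\mu\big(\sqrt{2V}\,\varphi-\Phi\bar\Phi\big)>0.$$

The last step uses $\sqrt{2V}\ge\sqrt{1-1/\pi}>0.82$ and $\Phi\bar\Phi\le\frac14e^{-s^2/2}<0.63\,\varphi$. The bound on $\Phi\bar\Phi$ follows by comparing the planar Gaussian measure of a square with that of its inscribed disk. So $H<0$, and the bracket in (17) is strictly decreasing on $(-\infty,0]$.

The normal distribution function gives the following rounded values.

| $s$ | $\mu$ | $V$ | $L(t)$ | $\varrho(s)$ | Bracket in (17) |
|---|---|---|---|---|---|
| $-0.75$ | 0.88117 | 0.65779 | 0.33679 | 0.83050 | $+0.0099$ |
| $-0.70$ | 0.84288 | 0.63761 | 0.33157 | 0.83047 | $-0.0147$ |

The unique maximum lies between these two points, where $(\log\varrho)'<0.0025$. Hence $0.8304<\rho_+<0.8307$.

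Finally, $|Z+1.3|$ has mean $1.3+2L(1.3)\approx1.39106$ and variance approximately $0.75496$. Its mean absolute deviation is approximately $2[L(0.09106)+L(2.69106)]\approx0.71232$. Its Geary ratio is therefore approximately $0.8198$, which exceeds $0.819$.
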